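# Fundamental Limits of Coded Caching: The Price of Decomposing the Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Tian connected uncoded and coded prefetching by splitting each multicast transmission into parts that involve fewer files. We study how well any code can perform when its delivery is split in this way. A code for $N$ files and $K$ users, with memory $M$ and rate $R$, has *width* $s$ if each part of its delivery depends on at most $s$ files. At width $s$, the Zhang–Tian scheme requires $R\ge\min(N,K)(1-M/N)/(s+1)$. In contrast, we show that every caching code can be converted to width $s\le N$ at the same rate, using $(N-s)/(s+1)$ additional files of memory. For $s<\min(N,K)$, all codes of width $s$ satisfy $(s+1)M+s(N+1)R\ge(s+1)N$, and this bound is attained for $R\le1/K$. When $\min(N,K)/s$ exceeds an absolute constant, the largest memory penalty over all rates is between $N/(14(s+1))$ and $N/(s+1)$. These outer bounds allow nonlinear prefetching and delivery. Finally, for width one with linear delivery and arbitrary prefetching, we determine the entire tradeoff as $K\to\infty$ with $N$ fixed.

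## 1 Introduction

Caching moves part of the traffic of a network to a time when the requests are not yet known. In the formulation of Maddah-Ali and Niesen [1], a server holds $N$ independent files of $F$ bits, and each of $K$ users prefetches $MF$ bits. Each user then requests one file, and a broadcast of at most $RF$ bits must satisfy all of them. The scheme of [1] obtains its gain by adding together segments of many different files.

Yu et al. [2] found the optimal tradeoff under uncoded prefetching. Coded prefetching does better in some regimes [3], [5], [6], [8]. Zhang and Tian [4] observed that the delivery of the Tian–Chen scheme [3] can be obtained by separating the files in each transmission of [1]. By separating them only partially, they obtained a family of codes joining [2] and [3].

Their observation singles out a resource that the usual formulation treats as free: the number of files combined in one transmitted symbol. We call it the width. A code of width $s$ can be delivered by servers that hold $s$ files each and do not communicate. The construction in [4] shows one way to reduce the width, but does not say how much such a reduction must cost.

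In this work we bound this cost from both sides.

1. Every code can be given width $s\le N$ at the same rate, with $(N-s)/(s+1)$ additional files of memory (Theorem 1). For fixed $s$ and fixed $M/N>1/(s+1)$, the resulting rate stays bounded, while the rate of [4] at the same width grows linearly in $\min(N,K)$.
2. For all $s<\min(N,K)$, we determine the tradeoff at width $s$ exactly in the range $R\le1/K$ (Theorem 2). There the restriction multiplies the optimal rate by exactly $\frac{(s+1)N}{s(N+1)}$.
3. When $\min(N,K)/s$ is large, the overhead in Theorem 1 cannot be reduced by more than a factor of 14 (Theorem 3 and Corollary 2).
4. For width one and linear delivery, the tradeoff converges as $K\to\infty$ to $M=q+q^2+\dots+q^N$, where $q=1-R/N$ (Theorem 4). Achievability is known [6]; our contribution is the converse.

These results concern codes of bounded width, and we claim no new point on the unrestricted tradeoff. We know of no earlier outer bound for this class with arbitrary prefetching. The closest multi-server work is by Luo et al. [9], who store whole files at separate servers and add parity *servers*. Here the parities are held by the users.

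Section 2 reviews existing schemes and defines the width. Section 3 shows the limitation of direct decomposition and gives an example of the new code. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 concludes, and the proof of Theorem 4 is in the appendix.

## 2 Relevant Results and Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\tilde N=\min(N,K)$. The files $W=(W_1,\dots,W_N)$ are independent and uniform. User $k$ stores a function $Z_k$ of $W$. For a demand vector $d\in[N]^K$, known to everyone, the server sends $X_d$, and user $k$ must recover $W_{d_k}$ from $(Z_k,X_d)$ without error. Entropies are normalized so that $H(W_n)=1$.

### 2.1 Existing Schemes Using Uncoded Prefetching

The schemes of [1], [2] divide each file into segments indexed by the $t$-subsets $\mathcal S$ of users, and user $k$ stores those with $k\in\mathcal S$. For $t=0,\dots,K$, the scheme of [2] achieves

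$$(M,R)=\Big(\frac{Nt}{K},\,R_t\Big),\qquad R_t=\frac{\binom K{t+1}-\binom{K-\tilde N}{t+1}}{\binom Kt}.\tag{1}$$

Memory sharing with weights $\binom Kt(1-q)^tq^{K-t}$, where $0\le q\le1$, gives

$$(M,R)=\big(N(1-q),\ q+q^2+\dots+q^{\tilde N}\big).\tag{2}$$

Taking $q=R/(1+R)$ shows that $(N/(1+R),R)$ is achievable for all $N$, $K$ and $R$.

### 2.2 Existing Schemes Using Coded Prefetching

In the Zhang–Tian scheme [4], one user per requested file is designated its leader. For each $(t+1)$-set $\mathcal B$ of users, the files in the corresponding sum of [1] are partitioned into groups, which splits the sum into parts. A part is sent if and only if $\mathcal B$ contains the leader of one of its files.

Each user stores linear combinations of its $N\binom{K-1}{t-1}$ segments. It saves one stored symbol for each transmitted symbol that it collects to resolve its cache. The scheme also has an uncoded delivery pattern of rate $\min(K-t,\tilde N)$, and it may mix patterns across instances.

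When all groups are singletons, one obtains the Tian–Chen points. As $K\to\infty$, these converge to

$$(M,R)=\big(q+(N-1)q^2,\ N(1-q)\big).\tag{3}$$

Lu et al. [6], building on [7], exchanged the roles of caches and transmissions in the scheme of [2]. We need only the following simple version of their result.

**Proposition 1.** *For all $N,K$ and $0\le q\le1$, the pair $(q+q^2+\dots+q^N,\ N(1-q))$ is achievable with uncoded delivery.*

*Proof.* Apply (2) to $N^K$ virtual users, one for each $d\in[N]^K$. Let $X_d$ be the cache of virtual user $d$. Let $Z_k$ be the broadcast sent when each virtual user $d$ requests file $d_k$. Then $(Z_k,X_d)$ determines $W_{d_k}$. ∎

### 2.3 The Width of a Code

**Definition 1.** Let $1\le s\le N$. A code has *width* $s$ if, for every $d$,

$$X_d=\big(X_{d,G}:\ G\subseteq[N],\ |G|=s\big),$$

where $X_{d,G}$ is a function of $W_G=(W_n)_{n\in G}$ of length $r_{d,G}F$, and $\sum_Gr_{d,G}\le R$.

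Parts may be empty or depend on fewer than $s$ files. No restriction is placed on the caches. A pair is *$s$-achievable* if it is a limit of pairs attained by codes of width $s$. Let $M_s^*(R)$ be the least $s$-achievable memory at rate $R$. The unrestricted tradeoff is $M^*(R)=M_N^*(R)$.

## 3 Direct Decomposition and an Alternative

### 3.1 The Cost of Direct Decomposition

**Proposition 2.** *(a) Every pair in the inner bound of [4] obtained with groups of at most $s$ files satisfies $R\ge\tilde N(1-M/N)/(s+1)$.*

*(b) Every code of width $s$ whose prefetching does not code across files satisfies $R\ge\tilde N(1-M/N)/s$.*

*Proof.* (a) Fix $t$ and a demand with $\tilde N$ distinct files. There are $\tilde N\binom{K-1}t$ pairs consisting of a set $\mathcal B$ and a leader in it. Each pair forces a part to be sent, and one part accounts for at most $s$ pairs. Hence $sR\ge\tilde N(1-t/K)$. The uncoded pattern satisfies this as well.

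A user collects no more symbols than are sent, so $M+R\ge Nt/K$. Eliminating $t$ gives $N-M\le(1+sN/\tilde N)R\le(s+1)NR/\tilde N$. These inequalities are linear, so they survive the mixing of patterns and memory sharing.

(b) Let the first $\tilde N$ users request distinct files, and let user $k$ devote memory $M_{k,n}$ to file $n$. Decodability gives $H(X_d\mid W_{[N]\setminus\{d_k\}})\ge1-M_{k,d_k}$. Summed over these users, the left sides total at most $sR$, because each part contributes at most $s$ times. Now average over cyclic shifts of the requests. ∎

To do better, a transmission must serve users whose requested files it does not contain.

### 3.2 A New Code Example

Let $(N,K)=(3,4)$ and $s=2$, with files $A,B,C$. Divide $A$ into twelve segments $A^x_k$, where $x\in\{a,b,c\}$ and $k\in[4]$, and divide $B$ and $C$ likewise. User $k$ stores the 27 segments with subscript other than $k$, together with the parity $A^a_k+B^b_k+C^c_k$. Addition is binary.

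For the demand $(A,A,B,C)$, the server sends

$$\begin{aligned}
&A^c_1+A^c_2+B^c_3+(A^a_4+B^b_4),\\
&A^b_1+A^b_2+(A^a_3+C^c_3)+C^b_4,\\
&(B^b_1+C^c_1)+(B^b_2+C^c_2)+B^a_3+C^a_4 .
\end{aligned}$$

Each line involves two files. User 1 obtains $A^c_1$, $A^b_1$ and $B^b_1+C^c_1$, and its parity converts the last of these into $A^a_1$. The third line therefore serves all four users without involving $A$.

The other users decode in the same way, and Section 5 covers all demands. The resulting pair $(7/3,1/4)$ is optimal at width two by Theorem 2.

## 4 New Bounds on the Memory-Rate Tradeoff

### 4.1 A New Inner Bound

**Theorem 1.** *Let $1\le s\le N$, and let $(M,R)$ be achievable by codes of any kind. Then the following pairs are $s$-achievable:*

$$\text{(a)}\ \ \Big(M+\frac{N-s}{s+1},\ R\Big),\qquad\qquad \text{(b)}\ \ \Big(M+m,\ R+\frac{N}{s(1+m)}\Big)\ \text{ for every }m\ge0.$$

Part (b) is intended for small caches. For the scheme of [2], the overhead in (a) can be reduced.

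**Corollary 1.** *For $1\le s\le N$ and $t=0,\dots,K$, the pair*

$$\Big(N-\Big(1-\frac tK\Big)\frac{s(N+1)}{s+1},\ R_t\Big)$$

*is $s$-achievable by a binary linear code. Consequently,*

$$M_s^*(R)\le\frac N{1+R}+\frac R{1+R}\cdot\frac N{s+1}.\tag{4}$$

For $M>N/(s+1)$, inequality (4) gives a rate of at most $(s+1)(N-M)/((s+1)M-N)$. This depends only on $s$ and $M/N$, in contrast to Proposition 2.

### 4.2 Outer Bounds and Optimality

**Theorem 2.** *If $s<\tilde N$, every $s$-achievable pair satisfies*

$$(s+1)M+s(N+1)R\ge(s+1)N.\tag{5}$$

*Moreover, $M_s^*(R)=N-\frac{s(N+1)}{s+1}R$ for $0\le R\le1/K$.*

Without the width constraint, the optimal rate at these memories is $1-M/N$ [1]. The ratio of the two rates is thus $\frac{(s+1)N}{s(N+1)}$. It does not depend on $K$, and it tends to $1+1/s$ as $N$ grows.

The next theorem treats rates that stay fixed as the system grows. Define

$$\gamma(R)=\frac{1-R}{1+R}\Big(1-R\ln\Big(1+\frac1R\Big)\Big).$$

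**Theorem 3.** *For every $0<R<1$ and $\epsilon>0$ there is a constant $C=C(R,\epsilon)$ such that, whenever $\tilde N\ge Cs$,*

$$M_s^*(R)\ge\frac N{1+R}+(\gamma(R)-\epsilon)\,\frac R{1+R}\cdot\frac N{s+1}.$$

Since $\gamma(R)\to1$ as $R\to0$, the second term of (4) is asymptotically exact in that limit, uniformly in $s$.

**Corollary 2.** *There is an absolute constant $C$ such that, whenever $\tilde N\ge Cs$,*

$$\frac N{14(s+1)}\ \le\ \sup_R\big[M_s^*(R)-M^*(R)\big]\ \le\ \frac{N-s}{s+1}.$$

*Proof.* The upper bound is Theorem 1(a). For the lower bound, take $R=1/4$ in Theorem 3, and use $M^*(R)\le N/(1+R)$ and $\gamma(1/4)/5>0.0717>1/14$. ∎

The last result concerns fully decomposed delivery.

**Theorem 4.** *Consider a code of width one whose files are vectors over a finite field, with linear delivery and arbitrary prefetching. If its rate is $R=N(1-q)$ with $0\le q\le1$, then*

$$M\ge q+q^2+\dots+q^N-\frac{4N^2}{\sqrt K}.$$

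With Proposition 1, this determines the tradeoff of this class as $K\to\infty$. Comparison with (3) shows that the limiting Tian–Chen curve is optimal in the class for $N=2$, and is suboptimal at every $0<q<1$ for $N\ge3$.

## 5 The New Coding Scheme

The construction places one parity on each $(s+1)$-set of files, as layered regenerating codes do on sets of storage nodes [10]. It then uses a caching code to deliver sums of subfiles, as in linear function retrieval [11]. A cached sum across all files also appears in the code of Vijith Kumar et al. [8] for $N=K$ and distinct demands. Their point meets (5) with equality for $s=K-1$.

### 5.1 The Prefetching Strategy

Fix a code with parameters $(M,R)$, called the inner code. Divide each file into $\binom Ns$ equal subfiles $W_{n,G}$, indexed by the $s$-subsets $G$ of $[N]$. For each $(s+1)$-subset $B$ of $[N]$, define

$$P_B=\bigoplus_{n\in B}W_{n,B\setminus\{n\}}.$$

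For each $G$, define a virtual library $(V_{1,G},\dots,V_{N,G})$ by

$$V_{n,G}=\begin{cases}W_{n,G},&n\in G,\\[2pt] \displaystyle W_{n,G}\oplus P_{G\cup\{n\}}=\bigoplus_{i\in G}W_{i,(G\cup\{n\})\setminus\{i\}},&n\notin G.\end{cases}\tag{6}$$

The whole virtual library indexed by $G$ is a function of $W_G$.

User $k$ stores all the parities $P_B$. For every $G$, it also stores the cache that the inner code assigns to it for the library indexed by $G$.

### 5.2 The Delivery Strategy

For each $G$, the server sends the inner code's transmission for demand $d$, computed on the virtual library indexed by $G$. This is the part $X_{d,G}$.

### 5.3 The Correctness of the Coding Scheme

*Proof of Theorem 1(a).* By (6), $X_{d,G}$ depends only on $W_G$, so the code has width $s$. User $k$ decodes $V_{d_k,G}$ for every $G$ using the inner decoder. If $d_k\in G$, this is $W_{d_k,G}$. Otherwise the user adds $P_{G\cup\{d_k\}}$ to obtain $W_{d_k,G}$.

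The $\binom Ns$ instances of the inner code together use memory $M$ and rate $R$. The parities use memory $\binom N{s+1}/\binom Ns=(N-s)/(s+1)$. ∎

*Proof of Corollary 1.* Take (1) as the inner code. Divide every subfile, and hence every parity and virtual file, into segments indexed by the $t$-sets $\mathcal S$. User $k$ stores the original segments with $k\in\mathcal S$. From these it can compute its inner caches and the parity segments with $k\in\mathcal S$. It also stores the parity segments with $k\notin\mathcal S$. The memory is

$$\frac{Nt}K+\Big(1-\frac tK\Big)\frac{N-s}{s+1}=N-\Big(1-\frac tK\Big)\frac{s(N+1)}{s+1}.$$

Memory sharing as in (2), with $q=R/(1+R)$, gives (4). ∎

*Proof of Theorem 1(b).* For $s=1$, use Proposition 1 with $q=m/(1+m)$.

For $s\ge2$, use the construction above with $s-1$ in place of $s$, but do not store the parities. They are now indexed by $s$-sets $B$, and user $k$ needs only those with $d_k\in B$. We deliver them with a second code.

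Let $N_0=\lfloor N/s\rfloor$, and consider all families of $N_0$ pairwise disjoint $s$-sets. Divide each $P_B$ equally among the families that contain $B$. Each family then carries a library of $N_0$ equal pieces, of which each user needs at most one. Summed over the families, the size of one piece is

$$\frac1{N_0}\binom Ns\Big/\binom N{s-1}=\frac{N-s+1}{sN_0}\le1.$$

Apply Proposition 1 to each of these libraries with $q=m/(1+m)$. The total memory is at most $m$, and the total rate is at most $N_0/(1+m)$. Each transmitted bit is a bit of one parity, so it depends on $s$ files. ∎

## 6 The Outer Bounds

### 6.1 Two Auxiliary Lemmas

It suffices to treat codes of rate at most $R$. For $R>0$, a vanishing excess in rate can be removed by memory sharing with $(N,0)$.

Running all $N!\,K!$ relabelings of a code on disjoint subfiles preserves its memory, rate and width. As in [12], we may therefore assume that $H(W_n\mid Z_k,W_{\mathcal A})$, for $n\notin\mathcal A$, depends only on $|\mathcal A|$. Denote this quantity by $c(y)$ when $\mathcal A$ omits $n$ and exactly $y$ other files.

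Put $a=H(W_n\mid Z_k)$ and $U=H(W\mid Z_k)$. The chain rule and decodability give

$$N-M\le U=\sum_{y=0}^{N-1}c(y),\qquad c(y)\le a\le R.\tag{7}$$

The first lemma is the only place in this section where the width is used.

**Lemma 1.** *Let the code have width $s$, and let $1\le L\le\tilde N$. There are numbers $r_G\ge0$ with $\sum_Gr_G\le R$ such that, for $0\le y\le N-L$,*

$$c(y)\le\sum_Gr_G\big(1-\pi_G(y)\big),\qquad \pi_G(y)=\Big(1-\frac iL\Big)\frac{\binom{N-L-y}{s-i}}{\binom{N-L}{s-i}},\quad i=|G\cap[L]|.$$

*Proof.* Fix a demand with $d_k=k$ for $k\le L$, and put $r_G=r_{d,G}$. Choose $k$ uniformly from $[L]$. Independently, choose a uniform $y$-subset $\mathcal Y$ of $[N]\setminus[L]$. Let $\mathcal A$ be the complement of $\{k\}\cup\mathcal Y$. Since user $k$ decodes $W_k$,

$$c(y)=H(W_k\mid Z_k,W_{\mathcal A})\le H(X_d\mid W_{\mathcal A})\le\sum_{G\not\subseteq\mathcal A}r_G.$$

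The probability that $G\subseteq\mathcal A$ is $\pi_G(y)$. Taking expectations proves the lemma. ∎

The second lemma holds at any width. Like the bounds in [13], [14], it reveals transmissions and decoded files in turn. Here we do this for many users along one common sequence of transmissions.

**Lemma 2.** *For $K\ge2$ and $0<R<1$,*

$$2RU+(1-R)Na\le RN+O(N/\tilde N),$$

*where the implied constant depends only on $R$.*

*Proof.* Let $I=[-N/R,N]$, of length $|I|$, and let $w=\lceil|I|/(K-1)\rceil=O(N/\tilde N)$. There are at most $K$ multiples of $w$ in $I$. Assign each such multiple $e$ to a different user, and call it that user's offset.

Consider a sequence of demands indexed by $j=0,1,\dots,N+\lfloor N/R\rfloor$. At time $j$, the user with offset $e$ requests file $j+e+1$, clipped to the range $[N]$. Users without an offset request file 1. Let $X^j$ be the transmission at time $j$, and define

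$$\rho(x,j)=H(X^j\mid X^0,\dots,X^{j-1},W_{[x]}),$$

where $[x]$ is empty for $x\le0$. This is nonincreasing in $x$, and

$$\sum_j\rho(x,j)\le N-\max(x,0).\tag{8}$$

Let $\Delta(e)$ be the sum of $\rho(j+e,j)$ over all $j\ge0$ with $0\le j+e\le N-1$.

*A lower bound on $\Delta(e)$.* Let $Z$ be the cache of the user with offset $e$, and put $T_j=(X^0,\dots,X^{j-1},W_{[j+e]})$. For each $j$ in the sum, this user decodes $W_{j+e+1}$ from $X^j$. Hence

$$H(W\mid Z,T_j)\le\rho(j+e,j)+H(W\mid Z,T_{j+1}).$$

We sum these inequalities, noting that the last $T_{j+1}$ contains all the files. For $e\ge0$, the result is

$$\Delta(e)\ge H(W\mid Z,W_{[e]})\ge U-ea.$$

For $e<0$, the user requests file 1 at all times $j<|e|$. At those times $H(X^j\mid Z,W_1)=H(X^j\mid Z)-a\le R-a$. Hence

$$\Delta(e)\ge H(W\mid Z,X^0,\dots,X^{|e|-1})\ge U-a-|e|(R-a).$$

Let $f(z)=U-az$ for $z\ge0$, and $f(z)=U-(R-a)|z|$ for $z<0$. We have shown that $\Delta(e)\ge f(e)-1$. On $I$, the function $f$ is 1-Lipschitz and $|f|\le2N$. Comparing the sum with an integral gives

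$$w\sum_e\Delta(e)\ge UN\Big(1+\frac1R\Big)-\frac{aN^2}2-\frac{(R-a)N^2}{2R^2}-O(wN).\tag{9}$$

*An upper bound.* Monotonicity gives $w\rho(x,j)\le\sum_{x'=x-w+1}^x\rho(x',j)$. For fixed $j$, the values $x=j+e$ are at least $w$ apart, so these windows are disjoint. By (8),

$$w\sum_e\Delta(e)\le\sum_{x'=1-w}^{N-1}\sum_j\rho(x',j)\le\frac{N(N+1)}2+(w-1)N.\tag{10}$$

Combining (9) and (10), and multiplying by $2R^2/((1+R)N)$, proves the lemma. ∎

### 6.2 The Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $L=s+1$ in Lemma 1. The identity $\sum_{z=0}^n\binom zm=\binom{n+1}{m+1}$ gives, for every $G$,

$$\sum_{y=0}^{N-s-1}\pi_G(y)=\frac{s+1-i}{s+1}\cdot\frac{N-s}{s-i+1}=\frac{N-s}{s+1}.$$

The dependence on $i$ has cancelled, so it does not matter how many requested files a part contains. Bounding the remaining $s$ terms of (7) by $R$, we obtain

$$N-M\le sR+(N-s)\frac s{s+1}R=\frac{s(N+1)}{s+1}R,$$

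which is (5).

Corollary 1 attains equality at $t=K$, where $R=0$, and at $t=K-1$, where $R=1/K$. Memory sharing gives the segment between these points. ∎

*Proof of Theorem 3.* Put $\delta=\sqrt{s/\tilde N}$, which we may assume is less than $1/3$. Let $L=\lceil\delta\tilde N\rceil$ and $N'=N-L-s$. Then $s/L\le\delta$ and $N'\ge(1-3\delta)N$. For $0\le y<N'$ and every $G$,

$$\pi_G(y)=\Big(1-\frac iL\Big)\prod_{l=0}^{s-i-1}\Big(1-\frac y{N-L-l}\Big)\ge p(y):=(1-\delta)\Big(1-\frac y{N'}\Big)^s.$$

Lemma 1 therefore gives $c(y)\le R-Rp(y)$.

Let $\eta=R/(1+R)$, and write $z^+=\max(z,0)$. Since $R-R\eta=\eta$,

$$c(y)\le\min\{a,\ R-Rp(y)\}\le(a-\eta)^++\eta-R\,(p(y)-\eta)^+.$$

For $y\ge N'$ we use $c(y)\le(a-\eta)^++\eta$. Summing over $y$, with $D=N\eta-U$, yields

$$D\ge\Gamma-N(a-\eta)^+,\qquad\Gamma=R\sum_{y<N'}(p(y)-\eta)^+.\tag{11}$$

Lemma 2 can be rewritten as $(1-R)N(a-\eta)\le2RD+E$, where $0\le E=O(N/\tilde N)=O(\delta^2N/s)$. If $a\le\eta$, then (11) gives $D\ge\Gamma$. Otherwise we substitute this bound into (11). In both cases,

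$$D\ge\frac{(1-R)\Gamma-E}{1+R}.\tag{12}$$

It remains to estimate $\Gamma$. Using $s(1-\eta^{1/s})\le-\ln\eta$, we have

$$\int_0^1(x^s-\eta)^+dx=\frac{1-\eta-s\eta(1-\eta^{1/s})}{s+1}\ge\frac{1-\eta+\eta\ln\eta}{s+1}.$$

Replacing $x^s$ by $(1-\delta)x^s$ lowers this integral by at most $\delta/(s+1)$. Since $p$ is decreasing, the sum in (11) is at least $N'$ times the modified integral. Thus

$$\Gamma\ge\frac{RN}{s+1}\big(1-\eta+\eta\ln\eta-4\delta\big).$$

Finally, $R(1-\eta+\eta\ln\eta)=\eta\,(1-R\ln(1+1/R))$, so (12) gives

$$D\ge\frac N{s+1}\big(\eta\,\gamma(R)-O(\delta)\big).$$

The implied constant depends only on $R$. Since $M\ge N-U=N/(1+R)+D$, the theorem follows. ∎

## 7 Conclusion

The loss caused by decomposing the delivery as in [4] is largely avoidable. With cached parities, any code can be given width $s$ at a memory cost of at most $N/(s+1)$, and this order is necessary when $\min(N,K)/s$ is large. The tradeoff is now known exactly for $s<\min(N,K)$ and $R\le1/K$. At width one with linear delivery, it is known for all rates in the many-user limit.

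The full curve for $s\ge2$ remains open, as does the gap between (4) and Theorem 3. We also do not know whether nonlinear delivery can violate Theorem 4.

## Appendix: Proof of Theorem 4

By restricting scalars, we may assume that the field is prime. Each file is uniform on a vector space $\mathcal V$, and dimensions are normalized so that $\dim\mathcal V=1$. The transmission is $X_d=(A_{d,n}W_n)_n$, with $\sum_n\operatorname{rank}A_{d,n}\le R$.

For a random linear map $A$ on $\mathcal V$, a subspace $S$, and $0\le\lambda\le1$, define

$$\psi_\lambda(S)=\lambda\dim S-\mathbb E\dim AS,\qquad\Psi(\lambda)=\max_S\psi_\lambda(S)\in[0,\lambda].$$

The maximizers form a filtration of Harder–Narasimhan type. Part (b) below is the Brascamp–Lieb inequality for finite groups [15]. We include a proof by the doubling argument used, for example, in [16].

**Lemma 3.** *(a) If $\lambda<\lambda'$, and $S$ and $S'$ maximize $\psi_\lambda$ and $\psi_{\lambda'}$ respectively, then $S\subseteq S'$.*

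*(b) Every random vector $V$ in $\mathcal V$ satisfies $\lambda H(V)-\mathbb EH(AV)\le\Psi(\lambda)$. Here the entropy is computed for fixed $A$ and then averaged.*

*Proof.* (a) The function $S\mapsto\dim AS$ is submodular. Therefore

$$\psi_\lambda(S\cap S')+\psi_{\lambda'}(S+S')\ge\psi_\lambda(S)+\psi_{\lambda'}(S')+(\lambda'-\lambda)\big(\dim S-\dim(S\cap S')\big).$$

Maximality forces the last term to vanish.

(b) Denote the left side by $g(V)$. Among its maximizers, choose one of largest entropy, and let $V'$ be an independent copy. We have

$$2H(V)=H(V+V')+H(V\mid V+V'),\qquad 2H(AV)\ge H(A(V+V'))+H(AV\mid V+V').$$

So $2g(V)$ is at most $g(V+V')$ plus an average of $g$ over conditional laws of $V$. Thus $V+V'$ is also a maximizer, and $H(V+V')\le H(V)$.

This makes $V+V'$ independent of $V'$. The law of $V$ is then invariant under translation by differences of its support points. Hence $V$ is uniform on a coset of a subspace $S$, and $g(V)=\psi_\lambda(S)$. ∎

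**Step 1: Choosing a user.** Let $Q=\lceil\sqrt K\rceil$ and $\lambda_l=l/Q$ for $l=0,\dots,Q$. Let $d$ be uniform on $[N]^K$. For a prefix $v$ of $d$, let $\psi^v_{n,\lambda}$ and $\Psi^v_n$ refer to the conditional law of $A_{d,n}$ given that prefix. Put

$$\Phi(v)=\sum_n\sum_l\Psi_n^v(\lambda_l)\in[0,\ N(Q+1)/2].$$

The increments of $\mathbb E\,\Phi(d_1,\dots,d_k)$ in $k$ telescope. Hence there are a user $k$ and a prefix $v$ of length $k-1$ such that

$$\frac1N\sum_{j=1}^N\Phi(v,j)-\Phi(v)\le\frac{N(Q+1)}{2K}.$$

Choose maximizers $S_{n,l}$ of $\psi^v_{n,\lambda_l}$, taking $S_{n,0}=0$ and $S_{n,Q}=\mathcal V$. By Lemma 3(a), they are nested in $l$. Define

$$\varepsilon^j_{n,l}=\Psi_n^{(v,j)}(\lambda_l)-\psi^{(v,j)}_{n,\lambda_l}(S_{n,l})\ge0,\qquad\varepsilon^j=\sum_{n,l}\varepsilon^j_{n,l}.$$

The average of $\psi^{(v,j)}$ over $j$ is $\psi^v$. Consequently,

$$\sum_j\varepsilon^j\le\frac{N^2(Q+1)}{2K}.\tag{13}$$

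**Step 2: Decoding one file.** Write $Z=Z_k$ and $Y_l=(W_n\bmod S_{n,l})_n$. Then $Y_0=W$, $Y_Q$ is constant, and $Y_l$ is a function of $Y_{l-1}$. For $1\le l\le Q$, define

$$\sigma_n(l)=\dim S_{n,l}-\dim S_{n,l-1},\qquad b_j(l)=I(Z;Y_{l-1}\mid W_{[j]},Y_l)\ge0.$$

Then $\sum_lb_0(l)=H(Z)\le M$ and $b_N(l)=0$. Also,

$$H(W\mid Z,W_{[j]},Y_i)=\sum_{l\le i}\Big(\sum_{n>j}\sigma_n(l)-b_j(l)\Big).\tag{14}$$

Fix $j\in[N]$ and $i\in[Q]$. Let $X$ be the transmission for a random demand with prefix $(v,j)$. Entropies involving $X$ are computed for a fixed demand and then averaged. Since $(Z,X)$ determines $W_j$,

$$H(W\mid Z,W_{[j-1]},Y_i)-H(W\mid Z,W_{[j]},Y_i)\le H(X\mid W_{[j-1]},Y_i)-H(X\mid Z,W_{[j]},Y_i).\tag{15}$$

We bound the two terms on the right. Comparing $\psi^{(v,j)}_{n,\lambda_l}$ at $S_{n,l-1}$ and at $S_{n,l}$ gives

$$\mathbb E\dim A_{d,n}S_{n,l}-\mathbb E\dim A_{d,n}S_{n,l-1}\le\lambda_l\sigma_n(l)+\varepsilon^j_{n,l}.$$

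Hence

$$H(X\mid W_{[j-1]},Y_i)\le\sum_{l\le i}\lambda_l\sum_{n\ge j}\sigma_n(l)+\varepsilon^j.\tag{16}$$

For the other term, fix $l$ and put

$$T=(Z,W_{[j]},Y_l),\qquad y_n=W_n\bmod S_{n,l-1},\qquad \xi_n=A_{d,n}W_n\bmod A_{d,n}S_{n,l-1}.$$

The variable $\xi_n$ is a function of $X$, and also a function of $y_n$. Condition on $(T,y_1,\dots,y_{n-1})$, and apply Lemma 3(b) to $W_n$ plus an independent uniform element of $S_{n,l-1}$. This yields

$$H(\xi_n\mid T,y_1,\dots,y_{n-1})\ge\lambda_{l-1}H(y_n\mid T,y_1,\dots,y_{n-1})-\varepsilon^j_{n,l-1}.$$

Summing over $n$ gives

$$I(X;Y_{l-1}\mid T)\ge H(\xi_1,\dots,\xi_N\mid T)\ge\lambda_{l-1}H(Y_{l-1}\mid T)-\sum_n\varepsilon^j_{n,l-1}.$$

By (14), $H(Y_{l-1}\mid T)=\sum_{n>j}\sigma_n(l)-b_j(l)$. Summing over $l\le i$, we obtain

$$H(X\mid Z,W_{[j]},Y_i)\ge\sum_{l\le i}\lambda_{l-1}\Big(\sum_{n>j}\sigma_n(l)-b_j(l)\Big)-\varepsilon^j.\tag{17}$$

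Substitute (14), (16) and (17) into (15). Using $\lambda_l-\lambda_{l-1}=1/Q$, $b_j(l)\ge0$ and $\sum_l\sigma_n(l)=1$, we find that for every $i$,

$$\sum_{l\le i}\Big[b_{j-1}(l)-(1-\lambda_l)\big(\sigma_j(l)+b_j(l)\big)\Big]\ge-\frac{N-j}Q-2\varepsilon^j.\tag{18}$$

**Step 3: Summing over the files.** The weights $(1-\lambda_l)^{j-1}$ lie in $[0,1]$ and are nonincreasing in $l$, with the convention $0^0=1$. Summation by parts turns (18) into

$$\sum_l(1-\lambda_l)^{j-1}b_{j-1}(l)\ge\sum_l(1-\lambda_l)^j\big(\sigma_j(l)+b_j(l)\big)-\frac{N-j}Q-2\varepsilon^j.$$

These inequalities telescope in $j$. With (13), they give

$$M\ge\sum_{j=1}^N\sum_l(1-\lambda_l)^j\sigma_j(l)-\frac{N(N-1)}{2Q}-\frac{N^2(Q+1)}K.$$

The choices in Step 1 did not depend on the order of the files. Averaging over the $N$ cyclic orders therefore replaces $\sigma_j$ by the probability vector $\bar\sigma=\frac1N\sum_n\sigma_n$.

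Since $S_{n,l-1}$ maximizes $\psi^v_{n,\lambda_{l-1}}$, comparison with $S_{n,l}$ and summation over $l$ give

$$\sum_l\lambda_{l-1}\sigma_n(l)\le\mathbb E[\operatorname{rank}A_{d,n}\mid v].$$

Hence $\sum_l\lambda_l\bar\sigma(l)\le R/N+1/Q$. By Jensen's inequality,

$$\sum_l(1-\lambda_l)^j\bar\sigma(l)\ge\big((q-1/Q)^+\big)^j\ge q^j-j/Q.$$

Altogether,

$$M\ge\sum_{j=1}^Nq^j-\frac{N^2}Q-\frac{N^2(Q+1)}K\ge\sum_{j=1}^Nq^j-\frac{4N^2}{\sqrt K}.\qquad∎$$
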